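\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\title{Certainty Equivalence without Dwell Time:\\
A Separation Principle for Finite Sets of Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a separation principle for discrete-time adaptive control with noisy measurements. The plant is one of finitely many stabilizable and detectable linear models with distinct transfer functions, of any order and with any number of inputs and outputs. At each step a learner names a model, and a linear controller for that model is applied. For almost every choice of stabilizing controller gains, and however the learner switches, the closed-loop cost is at most a constant times the sum of the initial energy, the disturbance energy and the learner's squared one-step prediction errors. With such gains, least-squares certainty equivalence has finite $\ell_2$-gain without dwell time, hysteresis or probing, even if it uses only the latest prediction error. If the controllers are averaged instead of selected, and the plant has one input, a corresponding design exists exactly when every two models have a common linear time-invariant stabilizer. The gain bounds are finite but are not claimed to be minimax optimal.
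\end{abstract}

\section{Introduction}
A designer who puts a learning algorithm in a feedback loop would like to ask only one thing of it, namely that it predicts well. Adaptive control usually asks for a second thing, that it changes its mind slowly. The reason is classical. With the estimate frozen, a certainty-equivalence loop is detectable through the prediction error \cite{Morse96,HM99}, but detectability can be lost under switching. Supervisors therefore enforce a dwell time \cite{Morse96}, hysteresis \cite{HLM03} or a switching delay \cite{BF16}, and such devices give finite gain for very general model sets \cite{BF16}. Designs based on online learning follow the same pattern. They use batches \cite{Li23}, bound the total movement of the estimate \cite{Ho21}, or pass the learner's decisions through a dwell-time filter \cite{NII26}.

Minimax adaptive control suggests a simpler rule: at every step, use the model with the best accumulated fit. Vinnicombe \cite{Vin04} analyzed this rule for a scalar system with unknown input sign. Kjellqvist and Rantzer \cite{KR22}, whose paper is our starting point, showed that it still has finite $\ell_2$-gain when the measurement of that system is noisy. For larger systems it is known to work when certain matrix inequalities are feasible \cite{Ran21,BR23}. To handle delays and nonminimum-phase zeros, the output-feedback theory in \cite{KR24} updates the selected model only periodically, which is again a dwell time. Switching at every step has also been analyzed for minimum-phase plants, where the control law makes the tracking error a prediction error \cite{NX00}.

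We show that for a finite set of linear models the second demand can be dropped. In contrast to the work above, the guarantee obtained here
\begin{enumerate}
\item covers every finite set of stabilizable and detectable models with distinct transfer functions, including unstable, nonminimum-phase and multivariable ones,
\item holds for every sequence of selections, and charges the learner only for its one-step prediction errors,
\item requires no more than an arbitrarily small, fixed change in the gains of given stabilizing controllers.
\end{enumerate}

Two earlier results are closest in spirit. Hespanha and Morse \cite{HM02} realize controllers so that arbitrary switching among them is safe, provided that each of them stabilizes the true plant. Here all but one may destabilize it. Baglietto, Battistelli and Tesi \cite{BBT14} show that a generic fixed controller makes finitely many plants distinguishable from a window of consecutive samples. We also argue by genericity, but the controller may change at every step and the samples are scattered in a way that the learner chooses.

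\subsection{Contributions and Outline}
Section~\ref{sec:prob} defines the separation property. Section~\ref{sec:detect} shows that it fails exactly when the loop has a nonzero trajectory, bounded in the past, on which every selected model predicts perfectly. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}: almost every bank of stabilizing controllers has no such trajectory. The theorem also covers static feedback from noisy state measurements and, for almost every model set, unmodified LQG controllers. Corollary~\ref{cor:ls} derives finite gain for least-squares selection. Two examples show that neither ``almost every'' nor ``finite'' can be removed from Theorem~\ref{thm:main}. Section~\ref{sec:avg} determines, for single-input plants, when selection can be replaced by averaging.

\section{Notation}
The Euclidean norm is $|x|$, and $|x|_Q^2=x^\top Qx$. For a signal $f$ we write $\|f\|_T^2=\sum_{t=0}^T|f(t)|^2$. A matrix is \emph{Schur} if its eigenvalues lie in the open unit disc. We often use that a solution of $s(t+1)=Ss(t)$ with $S$ Schur is zero if it is defined and bounded on a left half-line. ``Almost every'' refers to Lebesgue measure. In estimates, $c$ denotes a constant that may change from line to line.

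\section{Certainty Equivalence with an Arbitrary Learner}
\label{sec:prob}
We are given models $(A_j,B_j,C_j)$, $j=1,\dots,N$, of orders $n_j$, with $m$ inputs and $p$ outputs. Throughout, each model is stabilizable and detectable, and the transfer functions $P_j(z)=C_j(zI-A_j)^{-1}B_j$ are distinct. The plant is
\begin{equation}
x(t+1)=A_ix(t)+B_iu(t)+w(t),\qquad y(t)=C_ix(t)+v(t),
\label{eq:plant}
\end{equation}
where the index $i$ is unknown and $w,v$ are arbitrary. Each model has an observer
\begin{equation}
\hat x_j(t+1)=A_j\hat x_j(t)+B_ju(t)+L_j\eps_j(t),\qquad \eps_j(t)=y(t)-C_j\hat x_j(t),
\label{eq:obs}
\end{equation}
with $A_j-L_jC_j$ Schur. We call $\eps_j$ the prediction error of model $j$. The observers are implemented by a common filter
\begin{equation}
\xi(t+1)=S\xi(t)+G_yy(t)+G_uu(t)+\zeta(t),\qquad \hat x_j=\Pi_j\xi,
\label{eq:filter}
\end{equation}
where $S$ is Schur, $\Pi_jS=(A_j-L_jC_j)\Pi_j$, $\Pi_jG_y=L_j$ and $\Pi_jG_u=B_j$. Thus \eqref{eq:obs} holds when the implementation error $\zeta$ is zero. One may simply stack the observers. If the observers are dead-beat, one may instead let $\xi$ hold the last $\max_jn_j$ inputs and outputs.

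At time $t$ a learner selects an index $\sigma(t)$, and the control is
\begin{equation}
u(t)=F_{\sigma(t)}\xi(t)+D_{\sigma(t)}y(t).
\label{eq:ce}
\end{equation}
The collection $(F_j,D_j)_{j=1}^N$ is called a \emph{bank}. It is \emph{admissible} if, for each $i$, the loop with plant $i$ and $\sigma\equiv i$ is exponentially stable. Nothing is assumed about mismatched pairs.

\begin{remark}
Admissible banks form a nonempty open set. It contains the banks $u=K_j\hat x_j$ with $A_j+B_jK_j$ Schur. Any other family of stabilizing linear time-invariant controllers takes the form \eqref{eq:ce} once their stable left coprime factors are appended to the filter.
\end{remark}

Write $X=(x,\xi)$ and $\omega=(w,v,\zeta)$. The selection $\sigma(t)$ can be judged by the latest error $\eps_{\sigma(t)}(t)$ or, as is usual in online learning, by the next error $\eps_{\sigma(t)}(t+1)$. We treat both.

\begin{definition}
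A bank is \emph{separating} if there are $c>0$ and $\rho\in(0,1)$ such that
\begin{equation}
|X(t)|\le c\rho^t|X(0)|+c\sum_{s=0}^{t}\rho^{t-s}|\omega(s)|+c\sum_{s=0}^{t-1}\rho^{t-s}|\eps_{\sigma(s)}(s+k)|
\label{eq:sep}
\end{equation}
for $k=0$ and for $k=1$, for every plant $i$, every sequence $\sigma$, and all $X(0)$, $\omega$ and $t\ge0$.
\end{definition}

By Young's convolution inequality and \eqref{eq:ce}, a separating bank satisfies
\begin{equation}
\|X\|_T^2+\|u\|_T^2\le c\Big(|X(0)|^2+\|\omega\|_T^2+\sum_{t=0}^{T-1}|\eps_{\sigma(t)}(t+k)|^2\Big)
\label{eq:l2}
\end{equation}
for all $T$. Conversely, the last sum is always at most $c(\|X\|_T^2+\|v\|_T^2)$. So with a separating bank, the closed loop has finite gain if and only if the learner's prediction error does. The constant in \eqref{eq:l2} does not depend on the learner, and no term counts switches.

\section{A detectability condition}
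\label{sec:detect}
Inequality \eqref{eq:sep} is a form of detectability under arbitrary switching. The following lemma turns it into a statement about exact trajectories. The compactness argument is of a standard kind, and we include it for completeness.

\begin{lemma}[Silent solutions]
\label{lem:silent}
Given matrices $(\mathcal A_j,\mathcal C_j)_{j=1}^N$, call a solution of $X(t+1)=\mathcal A_{\sigma(t)}X(t)$ \emph{silent} if $\mathcal C_{\sigma(t)}X(t)=0$ at every step $t\to t+1$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every silent solution that is defined and bounded on $t\le0$ is zero.
\item[(ii)] For some $T\ge1$, every silent solution on $[0,T]$ satisfies $|X(T)|\le|X(0)|/2$.
\item[(iii)] There are $c>0$ and $\rho\in(0,1)$ such that all solutions of $X(t+1)=\mathcal A_{\sigma(t)}X(t)+f(t)$ satisfy
\[
|X(t)|\le c\rho^t|X(0)|+c\sum_{s=0}^{t-1}\rho^{t-s}\big(|f(s)|+|\mathcal C_{\sigma(s)}X(s)|\big).
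\]
\end{enumerate}
These properties persist under small perturbations of the matrices.
\end{lemma}

\begin{proof}
\emph{(i) implies (ii).} Suppose that for every $T$ some silent solution has $|X(T)|>|X(0)|/2$. Let $\tau$ maximize $(t+1)|X(t)|$ over $0\le t\le T$. With $\alpha=\max\{1,\|\mathcal A_1\|,\dots,\|\mathcal A_N\|\}$ we have $(\tau+1)\alpha^\tau\ge(T+1)/2$, so $\tau\to\infty$ with $T$. Moreover,
\[
|X(\tau-s)|\le\frac{\tau+1}{\tau+1-s}\,|X(\tau)|,\qquad 0\le s\le\tau .
\]
Move $\tau$ to the origin of time and divide by $|X(\tau)|$. Since $\sigma$ takes finitely many values, a diagonal subsequence converges to a silent solution on $t\le0$ with $|X(t)|\le1=|X(0)|$. This contradicts (i).

\emph{(ii) implies (iii).} Fix $\sigma(0),\dots,\sigma(T-1)$. For $f=0$, let $\Phi$ map $X(0)$ to $X(T)$, and let $O$ map $X(0)$ to the $T$ outputs. Splitting a vector $X$ orthogonally along $\ker O$ gives $|\Phi X|\le|X|/2+c|OX|$. There are finitely many such sequences $\sigma$, so by superposition one constant gives
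\[
|X(T)|\le\tfrac12|X(0)|+c\sum_{s=0}^{T-1}\big(|f(s)|+|\mathcal C_{\sigma(s)}X(s)|\big)
\]
for all $\sigma$ and $f$. Iterate this bound, and use $|X(t+1)|\le\alpha|X(t)|+|f(t)|$ between multiples of $T$.

\emph{(iii) implies (i).} Let the initial time tend to $-\infty$.

Finally, perturb the matrices by at most $\delta$. A silent solution of the perturbed system solves the original one with $|f|+|\mathcal C_\sigma X|\le2\delta|X|$. Fix $T$ with $c\rho^T\le1/4$ in (iii). Then $|X(T)|\le(1/4+O(\delta))|X(0)|$, so (ii) holds for small $\delta$.
\end{proof}

Call a closed-loop solution with $\omega=0$ \emph{self-confirming} if it is defined and bounded on $t\le0$ and, for some fixed $k\in\{0,1\}$, satisfies $\eps_{\sigma(t)}(t+k)=0$ for all $t<0$.

\begin{theorem}[Detectability condition]
\label{thm:test}
A bank is separating if and only if, for each plant $i$, every self-confirming solution is zero. The property persists under small changes of the bank, the models and the filter.
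\end{theorem}

\begin{proof}
Fix $i$ and $k$. Let $\mathcal A_j$ be the closed-loop matrix when $j$ is selected, and let $\mathcal C_jX(t)$ be the resulting value of $\eps_j(t+k)$ when $\omega=0$. For general $\omega$, the forcing satisfies $|f(t)|\le c|\omega(t)|$, and $\mathcal C_{\sigma(t)}X(t)$ differs from $\eps_{\sigma(t)}(t+k)$ by at most $c(|\omega(t)|+|\omega(t+k)|)$. So property (iii) of Lemma~\ref{lem:silent} gives \eqref{eq:sep}, and \eqref{eq:sep} gives property (i). Both claims follow from the lemma.
\end{proof}

\section{Almost every bank is separating}
\label{sec:main}
On a self-confirming solution, every selection of a wrong model imposes a linear constraint on the state. We show that for generic gains these constraints cannot keep repeating one another, whatever the switching. Counting zeros of exponential sums is a known route to observability from irregular samples of a time-invariant system \cite{Wang11}. The point of the next result is that the time-invariant case, where all gains coincide, decides the generic switched case.

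\begin{proposition}[Few zeros]
\label{prop:zeros}
Let $(A,B)$ be controllable of order $n\ge1$, and let $E:\R^n\times\R^m\to\R^p$ be linear and nonzero. For almost every $(K_1,\dots,K_N)$ the following holds. Along every solution of
\[
s(t+1)=As(t)+Bu(t),\qquad u(t)=K_{\sigma(t)}s(t),\qquad s(0)\ne0,
\]
with any sequence $\sigma$, the signal $E(s(t),u(t))$ vanishes for at most $n-1$ values of $t\ge0$.
\end{proposition}

\begin{proof}
Keeping one nonzero row, we may assume that $E$ is scalar. Fix times $0\le t_1<\dots<t_n$ and indices $\sigma(0),\dots,\sigma(t_n)$. The map from $s(0)$ to the $n$ values $E(s(t_l),u(t_l))$ is linear, and its determinant is a polynomial in $(K_1,\dots,K_N)$. There are countably many such polynomials. It is therefore enough to find one point where none of them vanishes. We take $K_1=\dots=K_N=K$, with $K$ chosen as follows.

By Heymann's lemma \cite{Hey68}, there are a matrix $K_0$ and a vector $b$ such that $(A+BK_0,Bb)$ is controllable. This then holds for all $(K_0,b)$ outside a proper algebraic set. Outside another proper algebraic set, the linear form $(s,\nu)\mapsto E(s,K_0s+b\nu)=e^\top s+e_0\nu$ is nonzero. Fix $(K_0,b)$ outside both, and put
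\[
\psi(\lambda)=(\lambda I-A-BK_0)^{-1}Bb,\qquad \phi(\lambda)=e^\top\psi(\lambda)+e_0 .
\]
The rational function $\phi$ is nonzero. Indeed, $\phi\equiv0$ would give $e_0=0$ on letting $\lambda\to\infty$, and then $e=0$ by controllability.

Choose distinct positive numbers $\lambda_1,\dots,\lambda_n$ that are neither zeros of $\phi$ nor eigenvalues of $A+BK_0$. Choose a row vector $f$ so that $K=K_0+bf$ places the eigenvalues of $A+BK$ at these numbers. The eigenvectors are $\psi(\lambda_r)$, and $f\psi(\lambda_r)=1$. In this basis our determinant equals
\[
\det\big[\lambda_r^{t_l}\big]_{l,r=1}^n\ \prod_{r=1}^n\phi(\lambda_r).
\]
By Descartes' rule of signs, a nonzero polynomial with at most $n$ terms has at most $n-1$ positive roots. Hence the first factor is nonzero as well.
\end{proof}

\begin{theorem}[Separation principle]
\label{thm:main}
Consider finitely many stabilizable and detectable models with distinct transfer functions.
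\begin{enumerate}
\item[(a)] For every such model set and every filter \eqref{eq:filter}, almost every admissible bank is separating.
\item[(b)] Suppose that $C_j=I$ and $L_j=A_j$ for all $j$. Then the static bank $u=D_{\sigma}y$ is separating for almost every $(D_1,\dots,D_N)$ such that all $A_j+B_jD_j$ are Schur.
\item[(c)] Fix the dimensions, and fix positive definite LQG weights and covariances. Let the filter be the stack of steady-state Kalman predictors, and let $u=K_\sigma\hat x_\sigma$, where $K_j$ is the linear-quadratic gain of model $j$. This bank is separating for almost every $N$-tuple of models.
\end{enumerate}
In each case the separating choices form an open set.
\end{theorem}

\begin{remark}
Nominal performance depends continuously on the gains of an admissible bank, so part (a) preserves a given design to any desired accuracy. The result is also constructive. Perturb the gains at random and increase $T$ until condition (ii) of Lemma~\ref{lem:silent} holds. For each $T$ this is a finite computation, although its size is exponential in $T$. The search ends with probability one and yields the constants in \eqref{eq:sep}.
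\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Openness follows from Theorem~\ref{thm:test}. By the same theorem, it suffices to fix $i$ and to exclude nonzero self-confirming solutions outside a null set of parameters.

Two observations apply in all three cases. First, on a self-confirming solution $x-\hat x_i$ obeys a Schur recursion, so $x=\hat x_i$. Second, if indices other than $i$ are selected only finitely often, then admissibility makes $X$ vanish in the far past, and hence always. We may therefore assume that the set $J$ of indices $j\ne i$ selected infinitely often is nonempty. For each $j\in J$, the signal $\eps_j$ has infinitely many zeros on $t\le0$.

\emph{(a)} Since $y=C_i\Pi_i\xi$, we have
\begin{equation}
\xi(t+1)=\hat A\xi(t)+G_uu(t),\qquad \hat A=S+G_yC_i\Pi_i,\qquad \eps_j=(C_i\Pi_i-C_j\Pi_j)\xi .
\label{eq:reduced}
\end{equation}
The pair $(\hat A,G_u)$ is stabilizable. Indeed, $\Pi_i\hat A=A_i\Pi_i$, so a stabilizing feedback for $(A_i,B_i)$ applied to $\Pi_i\xi$ makes $\Pi_i\xi$ and $u$ decay, and then $\xi$ decays because $S$ is Schur. Let $\mathcal R$ be the reachable subspace of this pair. The dynamics modulo $\mathcal R$ are autonomous and Schur, so a self-confirming solution stays in $\mathcal R$.

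For $j\ne i$, the map $\xi\mapsto\eps_j$ is not zero on $\mathcal R$. Otherwise every input applied to \eqref{eq:reduced} from rest would give $\eps_j\equiv0$. Observer $j$ would then run as model $j$ and reproduce the output of model $i$, so that $P_i=P_j$.

On $\mathcal R$, controller $l$ acts through the gain $(F_l+D_lC_i\Pi_i)|_{\mathcal R}$. The map from banks to these $N$ gains is linear and onto, so preimages of null sets are null. Thus, for almost every bank, Proposition~\ref{prop:zeros} applies on $\mathcal R$ to each $\eps_j$ with $j\ne i$. Take $j\in J$. For every sufficiently negative $t_0$, the signal $\eps_j$ has at least $\dim\mathcal R$ zeros in $[t_0,0]$, and therefore $\xi(t_0)=0$. Hence $\xi\equiv0$ and $x=\Pi_i\xi\equiv0$.

\emph{(b)} Now $y=x$, and $x$ stays in the reachable subspace $\mathcal R$ of $(A_i,B_i)$. We have
\[
\eps_j(t+1)=(A_i-A_j)x(t)+(B_i-B_j)u(t).
\]
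Since $P_i\ne P_j$, this map is not zero on $\mathcal R\times\R^m$. If $\mathcal R\ne\{0\}$, apply Proposition~\ref{prop:zeros} to the gains $D_l|_{\mathcal R}$ as in (a). In either case $x\equiv0$. Then $u\equiv0$ and $\xi\equiv0$.

\emph{(c)} The set of $N$-tuples of stabilizable and detectable triples is open. It is connected, because scaling $A_j$ down to zero preserves both properties, and $B_j,C_j$ are unrestricted when $A_j=0$. On this set $K_j$ and $L_j$ are real analytic, by the implicit function theorem applied at the stabilizing solutions of the Riccati equations.

Fix a nonempty set $J'$ of indices different from $i$, a finite selection sequence with values in $J'\cup\{i\}$, and, for each $j\in J'$, a set of $n_i+n_j$ sampling times in its time interval. When $x=\hat x_i$ and $\omega=0$, the states $\hat x_j$ with $j\in J'\cup\{i\}$ evolve independently of the other observers. Let $O$ map their initial values to the chosen samples of $\eps_j$, $j\in J'$. Then $\det O^\top O$ is an analytic function of the models. We exhibit a point where it is nonzero.

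Take $B_j=0$, so that $K_j=0$. Take the $A_j$ diagonal, with all diagonal entries of all models distinct and in $(0,1)$. Let every entry of every $C_j$ equal a small $\delta>0$. The pair $(\hat x_i,\hat x_j)$ then obeys a block triangular recursion with diagonal blocks $A_i$ and $A_j-L_jC_j$. Its eigenvalues are distinct and positive for small $\delta$. No eigenvector gives $\eps_j=0$. Such a vector would also be an eigenvector of $\operatorname{diag}(A_i,A_j)$, hence a multiple of a coordinate vector, and those give $\eps_j\ne0$. All entries of $\eps_j$ are equal, so the determinant calculation in Proposition~\ref{prop:zeros} shows that any $n_i+n_j$ samples of $\eps_j$ determine the initial value of $(\hat x_i,\hat x_j)$. Thus $O$ is injective at this point.

It follows that, for almost every tuple of models, all these countably many maps $O$ are injective. On a self-confirming solution, only indices in $J\cup\{i\}$ are selected before some time $t_1$. For every sufficiently negative $t_0$, the interval $[t_0,t_1]$ contains $n_i+n_j$ zeros of $\eps_j$ for each $j\in J$. Hence $\hat x_j(t_0)=0$ for $j\in J\cup\{i\}$. So $y$ and $u$ vanish in the far past, the remaining observers vanish there too, and $X\equiv0$.
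\end{proof}

\subsection{Finite gain under least-squares selection}
Fix weights $Q_j\succ0$ and a forgetting factor $\beta\in[0,1]$. Consider the rule
\begin{equation}
r_j(t)=\beta r_j(t-1)+|\eps_j(t)|^2_{Q_j}+q_j(t),\qquad r_j(-1)=0,\qquad \sigma(t)\in\arg\min_jr_j(t),
\label{eq:ls}
\end{equation}
with ties broken arbitrarily. Ordinary least squares has $q_j=0$ and $\zeta=0$. The extra terms allow for $\mathcal H_\infty$-observers.

\begin{corollary}[Finite gain]
\label{cor:ls}
For a separating bank there are $\bar\gamma,\delta>0$, independent of $\beta$, with the following property. If $|q_j(t)|\le\delta|(\xi(t),y(t))|^2$ and $|\zeta(t)|\le\delta|(\xi(t),y(t))|$ for all $j$ and $t$, then the rule \eqref{eq:ls} gives
\[
\|x\|_T^2+\|u\|_T^2\le\bar\gamma^2\big(|X(0)|^2+\|w\|_T^2+\|v\|_T^2\big)
\]
for every plant $i$, every $T\ge0$, and all initial states and disturbances.
\end{corollary}

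\begin{proof}
We use a discounted form of the ``be the leader'' inequality \cite{KV05}. Put $\ell_j(t)=r_j(t)-\beta r_j(t-1)$ and $r_*(t)=\min_jr_j(t)$. Then $\ell_{\sigma(t)}(t)\le r_*(t)-\beta r_*(t-1)$, so
\[
\sum_{t=0}^T\ell_{\sigma(t)}(t)\le r_*(T)+(1-\beta)\sum_{t=0}^{T-1}r_*(t)\le r_i(T)+(1-\beta)\sum_{t=0}^{T-1}r_i(t)=\sum_{t=0}^T\ell_i(t).
\]
Consequently $\sum_{t\le T}|\eps_{\sigma(t)}(t)|^2\le c\|\eps_i\|_T^2+c\delta(\|X\|_T^2+\|v\|_T^2)$. The error $x-\hat x_i$ obeys a Schur recursion driven by $w-L_iv-\Pi_i\zeta$, whatever the control. Hence $\|\eps_i\|_T^2\le c(|X(0)|^2+\|\omega\|_T^2)$. For $\delta\le1$, inequality \eqref{eq:l2} with $k=0$ now gives
\[
\|X\|_T^2+\|u\|_T^2\le c\big(|X(0)|^2+\|w\|_T^2+\|v\|_T^2\big)+c\delta\|X\|_T^2 ,
\]
with $c$ independent of $\delta$ and $\beta$. Choose $\delta$ so that $c\delta\le1/2$.
\end{proof}

\begin{remark}
Take $\beta=0$, $q_j=0$ and $\zeta=0$. The learner then keeps no record and selects the model with the smallest current prediction error. Since $|\eps_{\sigma(t)}(t)|\le c|\eps_i(t)|$, inequality \eqref{eq:sep} gives exponential stability, and finite gain in $\ell_\infty$ as well as in $\ell_2$. At the other extreme, $\beta=1$ in the setting of Theorem~\ref{thm:main}(b) is the selection rule of \cite{Ran21}. It has finite gain for almost all stabilizing gains, whether or not the matrix inequalities of that paper are feasible.
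\end{remark}

\begin{remark}
The corollary covers the supervisor of \cite{KR22}, which runs one $\mathcal H_\infty$-observer at level $\gamma$ for each scalar model $(a,b,c)$ and selects the largest cumulative objective $l_M(t+1)$. With $\theta=P_M/\gamma^2$, the Riccati equation of that paper reads
\[
\theta^{-1}=1+\frac{a^2}{\theta+c^2-\gamma^{-2}} .
\]
For a detectable model its largest solution is $\theta_\infty+O(\gamma^{-2})$, with $\theta_\infty>0$. The observer is then \eqref{eq:obs} with the Kalman gain $L=ac/(\theta_\infty+c^2)$, and $-\gamma^{-2}l_M(t+1)$ is the score \eqref{eq:ls} with $\beta=1$ and $Q=\theta_\infty/(\theta_\infty+c^2)$. Both identifications hold up to terms $\zeta$ and $q_j$ with $\delta=O(\gamma^{-2})$. Since $\bar\gamma$ does not depend on $\gamma$, this supervisor, combined with a separating bank, meets the finite-gain condition of \cite{KR22} for all large $\gamma$. This holds for every scalar model set satisfying our standing assumptions.
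\end{remark}

\subsection{Two limits of the theorem}
The exceptional set can contain the natural design, and least squares can then fail outright.

\begin{example}[An exceptional bank]
\label{ex:bad}
Let $a>1$, $C_j=I$, $L_j=A_j$ and
\[
A_1=A_2=\bmat{0&a\\a&0},\qquad B_1=\bmat{0\\1},\qquad B_2=\bmat{1\\0}.
\]
Controller $j$ is $u=-\kappa y_j$, where $|a(a-\kappa)|<1$. This bank is admissible and $\kappa>0$. The linear-quadratic gains for unit weights have this form, because the Riccati iteration preserves diagonal matrices.

Use \eqref{eq:ls} with $Q_j=I$ and $q_j=0$. Let $v=0$, $\zeta=0$, $\xi(0)=0$ and $x(0)=(1,1)$. Choose $w(t)$ so that $x(t+1)$ is the prediction of the model that was \emph{not} selected at time $t$. We claim that the selection alternates, that the coordinate being fed back equals $a^t$, and that the other coordinate equals $a^t(1-\kappa t/a)$. If this holds at time $t$, the selected model incurs the loss $2\kappa^2a^{2t}$ and the other incurs none. The lead $\Delta$ of the best score therefore obeys
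\[
\Delta(t+1)=2\kappa^2a^{2t}-\beta\Delta(t),\qquad \Delta(0)=0,
\]
so $0<\Delta(t+1)\le2\kappa^2a^{2t}$ and the leader changes. Substitution gives the two coordinates at time $t+1$. Now $|w(t)|\le\sqrt2\kappa a^t$, while $|x(T)|$ grows like $Ta^T$. The gain is infinite for every $\beta\in[0,1]$. By Theorem~\ref{thm:main}(b), almost every small change of the two gains makes it finite.
\end{example}

\begin{example}[A circle of models]
Let $x(t+1)=aRx(t)+bu(t)$ and $y=x$, where $a\ge1$, $R$ is a quarter turn of the plane, and $b$ is an unknown unit vector. Let $D(b)$ be any stabilizing gain that depends continuously on $b$. Stability requires
\[
\det\big(aR+bD(b)\big)=a^2+aD(b)R^{-1}b<1,
\]
so $D(b)R^{-1}b<0$. For $x\ne0$, the number $D(b)x$ therefore has opposite signs at $b=\pm Rx/|x|$, and it vanishes for some $b$. A learner that always selects such a $b$ produces $u\equiv0$. Every model then predicts perfectly, and the state does not decay. So Theorem~\ref{thm:main}(b) has no analogue for continuous designs on compact model sets.
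\end{example}

\section{Averaging instead of selecting}
\label{sec:avg}
Many learners return a probability vector $\pi(t)$ rather than an index. With a separating bank one can draw $\sigma(t)$ from $\pi(t)$, since \eqref{eq:l2} holds on every sample path. Classical multiple-model control \cite{Ath77} instead applies the average
\begin{equation}
u(t)=\sum_{j=1}^N\pi_j(t)\big(F_j\xi(t)+D_jy(t)\big).
\label{eq:avg}
\end{equation}
Averaging meets an obstruction that no choice of gains removes.

We give the designer extra freedom here. An \emph{averaging design} consists of a filter \eqref{eq:filter} with $\zeta=0$, an admissible bank, and residuals $\varrho_j$ that are linear in $(\xi,y)$. Each $\varrho_j$ must equal $\eps_j$ passed through a stable proper filter when $\xi(0)=0$. A window of past prediction errors is one example. The design is \emph{safe} if, for some $c$,
\begin{equation}
\|x\|_T^2+\|u\|_T^2\le c\Big(|X(0)|^2+\|w\|_T^2+\|v\|_T^2+\sum_{t=0}^T\sum_{j=1}^N\pi_j(t)|\varrho_j(t)|^2\Big)
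\label{eq:safe}
\end{equation}
for every plant, every sequence of probability vectors, and all $T$, $X(0)$, $w$ and $v$.

\begin{theorem}[Averaging]
\label{thm:avg}
Let $m=1$ and $N\ge2$. A safe averaging design exists if and only if every two of the models are stabilized by a common linear time-invariant controller.
\end{theorem}

\begin{remark}
The condition involves only pairs, and pairwise tests do not in general give one linear controller for the whole set \cite{BGMR94}. The condition fails for the example of \cite{KR22}, with $b=\pm1$ and $|a|\ge1$. For that example the learner's weights can safely be sampled but not averaged.
\end{remark}

Let $\mathcal S$ be the ring of stable proper real rational functions, and let $\Omega=\{|z|\ge1\}\cup\{\infty\}$. We count $\infty$ as a real point. A unit of $\mathcal S$ has no zeros in $\Omega$, so it has constant sign at the real points of $\Omega$. We use the converse, due to Youla, Bongiorno and Lu \cite{YBL74,Vid85}: \emph{given conjugate-symmetric Taylor data of finite order at finitely many points of $\Omega$, if all prescribed values are nonzero and those at real points are positive, then some unit of $\mathcal S$ matches the data.} Condition \eqref{eq:parity} below is the classical parity condition for two plants \cite{Vid85}.

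\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Choose $K_j$ with $A_j+B_jK_j$ Schur. Let $R_j$ and $\eta_j$ be the transfer matrices from $(y,u)$ to $\eps_j$ and to $u-K_j\hat x_j$. Stacked together they have a stable inverse $\bmat{h_j&g_j}$, whose last column is
\[
g_j(z)=\bmat{C_j\\K_j}(zI-A_j-B_jK_j)^{-1}B_j+\bmat{0\\1}.
\]
Thus $R_jg_j=0$, $\eta_jg_j=1$ and $h_jR_j+g_j\eta_j=I$. A linear controller can be written as $e\,(y,u)=0$, where $e$ is a row over $\mathcal S$ whose last entry equals $1$ at $\infty$. It stabilizes model $j$ exactly when $eg_j$ is a unit. That unit equals $1$ at $\infty$, so it is positive at all real points of $\Omega$.

For $i\ne j$, let $\delta_{ij}$ generate the ideal of the entries of $R_jg_i$ in the principal ideal domain $\mathcal S$. It is nonzero because $P_i\ne P_j$, and it vanishes at $\infty$. We have
\begin{equation}
g_i\equiv g_j\,(\eta_jg_i)\pmod{\delta_{ij}} .
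\label{eq:mod}
\end{equation}
In particular, $\eta_jg_i$ is nonzero at the zeros of $\delta_{ij}$ in $\Omega$. We show that both statements in the theorem are equivalent to
\begin{equation}
(\eta_jg_i)(\lambda)>0\quad\text{for all $i\ne j$ and all real zeros $\lambda\in\Omega$ of $\delta_{ij}$.}
\label{eq:parity}
\end{equation}

\paragraph{Necessity:}
If $e$ stabilizes models $i$ and $j$, multiply \eqref{eq:mod} by $e$ and evaluate at $\lambda$. This gives \eqref{eq:parity} for that pair.

Next suppose that \eqref{eq:parity} fails at $\lambda$. Then $\lambda$ is finite, since $(\eta_jg_i)(\infty)=1$. Given any averaging design, let $e_l$ be the transfer matrix from $(y,u)$ to $u-F_l\xi-D_ly$. Admissibility and \eqref{eq:mod} give $(e_ig_i)(\lambda)>0>(e_jg_i)(\lambda)$. So some constant weights on $\{i,j\}$ satisfy $\big((\pi_ie_i+\pi_je_j)g_i\big)(\lambda)=0$. With matching initial states, $(y(t),u(t))=\lambda^tg_i(\lambda)$ solves the disturbance-free loop with plant $i$ and control \eqref{eq:avg}. Along it $\varrho_i=\varrho_j=0$, because $R_ig_i$ and $R_jg_i$ vanish at $\lambda$. This solution is not square summable, so \eqref{eq:safe} fails.

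\paragraph{Compatible controllers:}
Assume \eqref{eq:parity}, and let $Z$ be the finite set of all zeros of the $\delta_{ij}$ in $\Omega$. Choose a constant real row $\kappa$ with last entry $1$ such that $\kappa g_j(\mu)\ne0$ for all $j$ and all $\mu\in Z$. Let $s_j(\mu)$ be the sign of $\kappa g_j(\mu)$ if $\mu$ is real, and $1$ otherwise. By \eqref{eq:mod} and \eqref{eq:parity}, $s_i(\mu)=s_j(\mu)$ whenever $\delta_{ij}(\mu)=0$.

The interpolation theorem gives units $U_j$ such that $U_j-s_j(\mu)\kappa g_j$ vanishes at each $\mu\in Z$ to at least the order of every $\delta_{ll'}$. Put $e_j=U_j\eta_j$. Since $U_j(\infty)=1$, this is a stabilizing controller for model $j$. At a zero $\mu$ of $\delta_{ij}$, and up to the order of that zero,
\[
(e_i-e_j)g_i=U_i-U_j\eta_jg_i\equiv s_i(\mu)\,\kappa\,(g_i-g_j\eta_jg_i)\equiv0 .
\]
Hence $\delta_{ij}$ divides $(e_i-e_j)g_i$, so $(e_i-e_j)g_i=HR_jg_i$ for some row $H$ over $\mathcal S$. The row $e_i-e_j-HR_j$ annihilates $g_i$ and is therefore a stable left multiple of $R_i$. Doing this once for each unordered pair, we obtain rows $H_{ij}$ over $\mathcal S$ with
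\begin{equation}
e_i-e_j=H_{ij}R_i-H_{ji}R_j .
\label{eq:compat}
\end{equation}

\paragraph{Sufficiency:}
The controller $e_i-H_{ij}R_i=e_j-H_{ji}R_j$ stabilizes both model $i$ and model $j$.

For the averaging design, let the filter realize the observers, the controllers $e_j$, and the residuals $\varrho_j=(H_{jl}\eps_j)_{l\ne j}$. Write $d_j=u-F_j\xi-D_jy$ for the output of $e_j$. The law \eqref{eq:avg} says that $\sum_j\pi_jd_j=0$. So \eqref{eq:compat} gives, for some $\rho<1$,
\[
|d_i(t)|=\Big|\sum_j\pi_j(t)\big(d_i(t)-d_j(t)\big)\Big|\le|\varrho_i(t)|+\sum_j\pi_j(t)|\varrho_j(t)|+c\rho^t|\xi(0)| .
\]
If $i$ is the plant, then $\|\varrho_i\|_T^2\le c(|X(0)|^2+\|w\|_T^2+\|v\|_T^2)$. The closed loop is the stable loop of controller $i$, driven by $w$, $v$ and the input disturbance $d_i$. Jensen's inequality now gives \eqref{eq:safe}.
\end{proof}

\section{Conclusions}
For a finite set of stabilizable and detectable linear models with distinct transfer functions, the control design can be separated from the learning algorithm. Almost every admissible bank converts a bound on the learner's one-step prediction errors into a bound on the closed-loop cost, whatever the learner does. With such a bank, step-by-step certainty equivalence, established in \cite{KR22} for one scalar example, has finite gain for multivariable plants of any order.

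We have not compared the resulting gain with the minimax value, and the constants in \eqref{eq:sep} cannot be uniform near a bank such as the one in Example~\ref{ex:bad}. Choosing the bank to make them small remains open, as does the multi-input version of Theorem~\ref{thm:avg}.

\end{document}
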